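\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\nnR}{\mathbb{R}_{\geq 0}}
\newcommand{\CSFM}{\mathsf{CSFM}}

\title{Submodular Maximization over Linear Programs:\\ A Cube-Root Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the feasible sets of a problem on $n$ elements are described exactly by a linear program, possibly with auxiliary variables. How well can one maximize a monotone submodular function over them? If the program is used only as a linear optimization oracle, then the best ratio is $n^{-1/2}$ up to logarithmic factors, the lower bound being due to Bruggmann and Zenklusen.

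We show that the linear program is more useful than the oracle. Using its dual solutions, we obtain in randomized polynomial time an $\Omega((n\log n\log r)^{-1/3})$-approximation, where $r$ is the number of inequalities. We also prove that, under the randomized Exponential Time Hypothesis, the exponent $1/3$ is optimal for polynomial-time algorithms. This holds even for down-closed families and rank functions of partition matroids.

Finally, we give explicit down-closed families with linear programs of size $O(n^4)$ for which, unconditionally, quasi-polynomially many value queries yield a ratio of only $n^{-\Omega(1/\log\log n)}$. The lower bounds answer the question of Bruggmann and Zenklusen whether linear and submodular maximization can be separated by an explicitly given family.
\end{abstract}

\section{Introduction}

Let $E$ be a ground set of $n\geq 2$ elements, let $\cF\subseteq 2^E$ be a non-empty family of \emph{feasible} sets, and let $f\colon 2^E\to\nnR$ be a monotone submodular function given by a value oracle. We study the constrained submodular function maximization problem
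\begin{equation*}
\max_{F\in\cF} f(F)\enspace.\tag{$\CSFM$}
\end{equation*}
Our only assumption on $\cF$ is that we are given a linear program for it. Write $\chi^F$ for the characteristic vector of $F$, and let $P_\cF=\conv\{\chi^F\mid F\in\cF\}$. An \emph{extended formulation} of $P_\cF$ is a rational system $Ax+By\leq b$ such that
\[
P_\cF=\{x\in\mathbb{R}^E\mid Ax+By\leq b\text{ for some }y\}\enspace.
\]
Its \emph{size} $r$ is the number of inequalities. The system is part of the input, so ``polynomial time'' refers to its encoding length.

Small extended formulations are a standard reason for linear optimization to be easy. They exist for spanning trees, bipartite matchings, totally unimodular systems, and many problems solved by dynamic programming. We ask what such a formulation alone implies for submodular objectives.

\subsection{Background}

The multilinear extension of $f$ can be maximized within a factor $1-1/\mathrm{e}$ over any polytope that admits efficient linear optimization~\cite{CCPV}. The difficulty lies in rounding, which is possible for matroids and for many packing constraints~\cite{CVZ}, but not in general. For paths, where this relaxation is weak, Chekuri and P\'al~\cite{CP} obtained a logarithmic approximation in quasi-polynomial time. Rohwedder and Zenklusen~\cite{RZ} recently obtained the ratio $n^{-\varepsilon}$ in polynomial time. Chekuri, Rohwedder, Singer, Vondr\'ak, and Zenklusen~\cite{CRSVZ} transferred both guarantees to bipartite perfect matchings and common bases of two matroids, for which no ratio of order better than $n^{-1/2}$ had been known. All these algorithms rely on the combinatorics of the constraint.

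To our knowledge, the best guarantee that applies to all linear programs comes from Goemans, Harvey, Iwata, and Mirrokni~\cite{GHIM}. They approximate $f$ within a factor $O(\sqrt n\log n)$ by the square root of a linear function. Hence one call to a linear optimization oracle for $\cF$ gives an $\Omega(1/(\sqrt n\log n))$-approximation.

Bruggmann and Zenklusen~\cite{BZ} showed that this is nearly the best one can do with such an oracle: polynomially many calls yield a ratio of only $O(\frac{1}{\sqrt n}\cdot\frac{\log n}{\log\log n})$. Their proof hides one feasible set inside the oracle, and they asked for a separation in which the family is given explicitly. They also showed that local search along edges gives a constant ratio when $P_\cF$ is non-degenerate and given by inequalities. Non-degenerate $0/1$-polytopes are, however, products of simplices~\cite{KW}.

\subsection{Main results and techniques}

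Our first result goes below the square-root barrier for every family with a small linear program. The family need not be down-closed.

\begin{thm}\label{thm:alg}
There is a randomized polynomial-time algorithm that, given an extended formulation of $P_\cF$ of size $r$, returns with probability at least $4/5$ an $\Omega\big((n\log n\log r)^{-1/3}\big)$-approximation for $\CSFM$.
\end{thm}

The algorithm maximizes random linear lower bounds of $f$ over $P_\cF$. If none of these programs has a large value, it examines their \emph{dual} solutions, which an oracle does not provide. Adding an element of the optimal set to the support of the objective must decrease a certain weighted sum of the dual multipliers. On the other hand, an entropy inequality shows that a typical multiplier responds to few elements. Thus some multiplier points to a set of elements in which the optimal set is over-represented.

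The starting identity is Yannakakis' factorization of the slack matrix~\cite{Y}. Entropy bounds on the factors are a known tool for proving lower bounds on the size of formulations~\cite{BM,CLRS}. Here they serve to find a solution.

The exponent in Theorem~\ref{thm:alg} is the right one. The randomized Exponential Time Hypothesis (rETH) states that, for some $\varepsilon>0$, no bounded-error algorithm solves 3-SAT on $N$ variables in time $O(2^{\varepsilon N})$.

\begin{thm}\label{thm:eth}
Assume rETH. No randomized polynomial-time algorithm for $\CSFM$ with a given extended formulation has an expected approximation ratio of $\omega\big(\frac{1}{n^{1/3}}\cdot\frac{\log n}{\log\log n}\big)$. This holds even if $\cF$ is down-closed, $f$ is the rank function of a given partition matroid, and $r\leq n^C$, where the constant $C$ depends only on the running time of the algorithm.
\end{thm}

The next two results use formulations whose size is a fixed polynomial. They show that the quasi-polynomial logarithmic approximations for paths and matchings have no analogue for general linear programs.

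\begin{thm}\label{thm:query}
Let $t\geq2$ be an integer and let $\Gamma\geq3t$ be a power of two. There is an explicit down-closed family on $n=\Gamma^{8(t+1)}$ elements, with an explicit extended formulation of size $O(n^4)$, over which every randomized algorithm that makes at most $\Gamma^{8(t^t-1)}$ value queries has expected approximation ratio at most $4/\Gamma$.
\end{thm}

The choice $\log_2\Gamma=2^t$ shows that quasi-polynomially many queries give a ratio of only $n^{-\Omega(1/\log\log n)}$. The choice $\Gamma=t^{\Theta(1)}$ shows that each fixed polylogarithmic factor requires $2^{n^{\Omega(1)}}$ queries.

\begin{thm}\label{thm:np}
Consider $\CSFM$ for down-closed families given by extended formulations of size $O(n^4)$, and rank functions of partition matroids. For every constant $C$, finding a $(\log n)^{-C}$-approximation is $\mathsf{NP}$-hard. For every $\varepsilon>0$, a $2^{-(\log n)^{1-\varepsilon}}$-approximation in quasi-polynomial time would put $\mathsf{NP}$ in quasi-polynomial time.
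\end{thm}

The main obstacle in the lower bounds is exactness. The linear program must encode a hard problem, and yet its projection must have only $0/1$ vertices. We start from relaxations of the kind used in LP decoding~\cite{FWK}. We design them so that every vertex is either a codeword or spreads its mass thinly. Vertices of the second kind are then absorbed by adding feasible sets of low value, which play the role of the ``standard'' sets of~\cite{BZ}.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} collects facts on polymatroids and extended formulations. Section~\ref{sec:alg} proves Theorem~\ref{thm:alg}, and Section~\ref{sec:eth} proves Theorem~\ref{thm:eth}. Theorems~\ref{thm:query} and~\ref{thm:np} are proved in Section~\ref{sec:fixed}.

\section{Preliminaries}\label{sec:prelim}

We assume that the values of $f$ are rationals of polynomial encoding length and, by subtracting a constant, that $f(\emptyset)=0$. We write $S+e=S\cup\{e\}$, $f(e\mid S)=f(S+e)-f(S)$, $w(S)=\sum_{e\in S}w_e$, and $\alpha^+=\max\{\alpha,0\}$. The \emph{polymatroid} of $f$ is
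\[
\Pi_f=\{w\in\nnR^E\mid w(S)\leq f(S)\text{ for all }S\subseteq E\}\enspace.
\]
Fix an order on $E$, and let $S_{<e}$ be the set of elements of $S$ that precede $e$. The \emph{greedy vector} $w^S$ has $w^S_e=f(e\mid S_{<e})$ for $e\in S$ and is zero elsewhere. Submodularity and monotonicity give $w^S\in\Pi_f$, and telescoping gives $w^S(E)=f(S)$.

From an extended formulation of $P_\cF$, one finds a set of $\cF$ maximizing a linear function by lexicographic linear programming. Given extended formulations of several polytopes, Balas' construction~\cite{B} gives one for the convex hull of their union. Its size is linear in $n$ plus the total size of the given ones. We use it as follows.

\begin{lem}\label{lem:absorb}
Let $\cS\subseteq2^E$ be non-empty and down-closed. Let $Q$ be a possibly empty polytope, let $\pi\colon Q\to\nnR^E$ be linear, and let $\mathcal T$ be a family with $\chi^T\in\pi(Q)$ for all $T\in\mathcal T$. Suppose that $\pi$ maps each vertex of $Q$ into $P_\cS\cup\{\chi^T\mid T\in\mathcal T\}$. Put $\cF=\cS\cup\bigcup_{T\in\mathcal T}2^T$. From descriptions of $Q$ and $\pi$ and an extended formulation of $P_\cS$, one can compute an extended formulation of $P_\cF$ in polynomial time. Its size is linear in $n$ plus the sizes of the two given systems.
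\end{lem}
\begin{proof}
The polytope $P=\conv(\pi(Q)\cup P_\cS)$ equals $\conv\{\chi^F\mid F\in\cS\cup\mathcal T\}$. Hence $P_\cF=\{x\mid 0\leq x\leq x'\text{ for some }x'\in P\}$.
\end{proof}

The construction does not require knowledge of $\mathcal T$. To recognize vertices, we use a standard fact.

\begin{lem}\label{lem:support}
Let $y$ be a vertex of $Q=\{y\geq0\mid Cy=d\}$. If the support of $y'\in Q$ is contained in that of $y$, then $y'=y$.
\end{lem}
\begin{proof}
Both points $y\pm\varepsilon(y'-y)$ lie in $Q$ for small $\varepsilon>0$.
\end{proof}

\section{Approximation through dual solutions}\label{sec:alg}

Throughout this section, $T\in\cF$ is an optimal set. We delete all elements that lie in no feasible set, so $f(\{e\})\leq f(T)$ for every $e$. We may assume $f(T)>0$. We may also assume that we know a number $V$ with $V\leq f(T)\leq2V$, since it suffices to try $V=2^i\max_ef(\{e\})$ for $0\leq i\leq\log_2n$. Put
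\[
K=\lceil\log_2(8n)\rceil,\qquad L=\ln(r+2),\qquad c=\frac{V}{16nK}\enspace.
\]
For $z\in(0,1/2]^E$, let $R$ be a random set that contains each $e$ independently with probability $z_e$, and let $d_e=\E[f(e\mid R)]$.

\subsection{Random linear objectives}

We first choose $z$ so that $R$ has small value, although no probability can be doubled cheaply.

\begin{lem}\label{lem:z}
In polynomial time one can compute $z\in(0,1/2]^E$ such that, with probability at least $9/10$, we have $\E[f(R)]\leq f(T)/2$, and every $e\in E$ satisfies $z_e=1/2$ or $z_ed_e\geq c$.
\end{lem}
\begin{proof}
Start with $z_e=2^{-K}$ for all $e$. Then $\E[f(R)]\leq n2^{-K}f(T)\leq f(T)/8$. In each round, compute estimates $\hat d_e$ of the current values $d_e$ by sampling. If some $e$ has $z_e<1/2$ and $z_e\hat d_e\leq2c$, double this $z_e$. Otherwise, stop.

There are at most $nK$ doublings. Since $f(e\mid R)\in[0,2V]$, polynomially many samples make all estimates accurate to within $c$ with probability $9/10$. The second claim then holds at termination.

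The value $\E[f(R)]$ is affine in $z_e$ with slope $d_e/(1-z_e)$. When $z_e$ is doubled, we have $z_e\leq1/4$ and $z_ed_e\leq3c$, so this value grows by at most $4c$. The total growth is at most $4cnK=V/4$, which proves the first claim.
\end{proof}

Our random objective is the greedy vector $w^R$. Adding an element to $R$ may lower its other coordinates, but the net effect on $T$ has the right sign.

\begin{lem}\label{lem:greedy}
For all $S\subseteq E$ and $e\in T$, we have $w^{S+e}(T)-w^S(T)\geq f(e\mid S)$.
\end{lem}
\begin{proof}
We have $w^{S+e}(E)-w^S(E)=f(e\mid S)$. By submodularity, no coordinate other than $e$ increases. In particular, $w^{S+e}(E\setminus T)\leq w^S(E\setminus T)$.
\end{proof}

\subsection{From multipliers to new objectives}

The next lemma limits how strongly a few non-negative functions can decrease when elements are added. Its core is a one-sided form of Chang's inequality; see~\cite{IMR} for the entropic approach to that inequality.

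\begin{lem}\label{lem:entropy}
Let $\beta>0$, and let $g_0,\dots,g_r\colon2^E\to\nnR$ satisfy $\sum_jg_j(S)\leq\beta$ for all $S$. Put $\Delta_{j,e}=(\E[g_j(R)]-\E[g_j(R+e)])^+$. Then
\[
\sum_{j=0}^r\Big(\sum_{e\in E}z_e\Delta_{j,e}^2\Big)^{1/2}\leq\beta\sqrt{2L}\enspace.
\]
\end{lem}
\begin{proof}
Let $p_j=\E[g_j(R)]/\beta$, so $\sum_jp_j\leq1$. Terms with $p_j=0$ vanish. Fix $j$ with $p_j>0$, and put
\[
\delta_e=\frac{\Delta_{j,e}}{\beta p_j},\qquad W=\sum_ez_e\delta_e^2,\qquad Z=\sum_e\delta_e(z_e-\chi^R_e)\enspace.
\]
Independence and the inequality $\exp(-\delta)\leq1-\delta+\delta^2/2$ for $\delta\geq0$ give $\E[\exp Z]\leq\exp(W/2)$.

Let $\nu$ be the distribution whose density with respect to the law of $R$ is $g_j/(\beta p_j)$. This density is at most $1/p_j$. If $\delta_e>0$, then
\[
\Pr\nolimits_\nu[e\in R]=\frac{z_e\E[g_j(R+e)]}{\beta p_j}=z_e(1-\delta_e)\enspace.
\]
Hence $\E_\nu[Z]=W$. By Jensen's inequality, $\exp W\leq\E_\nu[\exp Z]\leq\exp(W/2)/p_j$, so $W\leq2\ln(1/p_j)$. The sum in the lemma is therefore at most
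\[
\beta\sum_jp_j\sqrt{2\ln(1/p_j)}\leq\beta\Big(2\sum_jp_j\ln(1/p_j)\Big)^{1/2}\leq\beta\sqrt{2L}\enspace.
\]
The last step completes $(p_j)_j$ to a distribution on $r+2$ points.
\end{proof}

We also need to turn weights on the elements into a linear lower bound of $f$. For this we use Fujishige's lexicographically optimal base~\cite{F}, and include the short argument.

\begin{lem}\label{lem:fair}
Given a rational vector $a\in\nnR^E$, one can compute in polynomial time a vector $u\in\Pi_f$ such that
\[
\sum_{e\in S}\sqrt{a_ev_e}\leq\sqrt{a(E)\cdot u(S)}\qquad\text{for all }v\in\Pi_f\text{ and }S\subseteq E\enspace.
\]
\end{lem}
\begin{proof}
Elements with $a_e=0$ or $f(\{e\})=0$ contribute nothing to the left-hand side. Give them $u_e=0$ and remove them. Starting from $A_0=\emptyset$, choose $A_i\supsetneq A_{i-1}$ to minimize
\[
\theta_i=\frac{f(A_i)-f(A_{i-1})}{a(A_i\setminus A_{i-1})}\enspace,
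\]
until all elements are covered. Each step reduces to submodular function minimization~\cite{GLS} by binary search. Set $u_e=\theta_ia_e$ for $e\in A_i\setminus A_{i-1}$. Then $u(A_i)=f(A_i)$, and minimality gives $0<\theta_1\leq\theta_2\leq\cdots$. Minimality and submodularity also give
\[
u(S)\leq\sum_i\big(f((S\cap A_i)\cup A_{i-1})-f(A_{i-1})\big)\leq\sum_i\big(f(S\cap A_i)-f(S\cap A_{i-1})\big)=f(S)\enspace,
\]
so $u\in\Pi_f$.

The vector $(a_e/u_e)_e$ is a non-negative combination of the vectors $\chi^{A_i}$, and $v(A_i)\leq u(A_i)$ for all $i$. Hence $\sum_ea_ev_e/u_e\leq a(E)$. The lemma now follows from the Cauchy--Schwarz inequality.
\end{proof}

\subsection{The algorithm and its analysis}

For $S\subseteq E$, let $\phi(S)=\max_{F\in\cF}w^S(F)$. By duality, there is $\lambda(S)\in\nnR^r$ with
\begin{equation}\label{eq:dual}
A^\top\lambda(S)=w^S,\qquad B^\top\lambda(S)=0,\qquad b^\top\lambda(S)=\phi(S)\enspace.
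\end{equation}
We compute it with a fixed deterministic polynomial-time method, so that it is a function of $S$. We also put $\lambda_0(S)=-\phi(S)$. The number $M$ below is a polynomial in $n$ and $r$, specified in the proof.

\begin{quote}
\textbf{Algorithm} \textsf{Dual-Sampling}
\begin{enumerate}
\item Compute $z$ by Lemma~\ref{lem:z}, and draw independent copies $R_1,\dots,R_M$ of $R$.
\item For each set $S$ of the form $R_i$ or $R_i+e$, compute $\lambda(S)$ and record a set of $\cF$ that maximizes $w^S$.
\item For $j=0,\dots,r$, compute
\[
\hat\Delta_{j,e}=\Big(\frac1M\sum_{i=1}^M\big(\lambda_j(R_i)-\lambda_j(R_i+e)\big)\Big)^+\qquad(e\in E)\enspace.
\]
Apply Lemma~\ref{lem:fair} with $a_e=z_e\hat\Delta_{j,e}^2$ to obtain $u^j$, and record a set of $\cF$ that maximizes $u^j$.
\item Return the recorded set of largest $f$-value.
\end{enumerate}
\end{quote}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
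Assume that $z$ satisfies Lemma~\ref{lem:z}. Put
\[
\beta=\frac{V}{25(nKL)^{1/3}},\qquad\xi=\min\Big\{c,\frac{\beta}{2n(r+1)}\Big\}\enspace.
\]
We show that, with probability at least $9/10$, the output has value greater than $\beta$.

Choose $y$ such that the slack vector $\sigma=b-A\chi^T-By$ is non-negative, and put $\sigma_0=1$. If $\phi(S)\leq\beta$, define $g_0(S)=\beta+\lambda_0(S)$ and $g_j(S)=\sigma_j\lambda_j(S)$ for $j\geq1$. Otherwise, define all $g_j(S)$ to be zero. These functions are non-negative, and~\eqref{eq:dual} gives
\begin{equation}\label{eq:slack}
\sum_{j=0}^rg_j(S)=\beta-w^S(T)\qquad\text{whenever }\phi(S)\leq\beta\enspace.
\end{equation}
In particular, Lemma~\ref{lem:entropy} applies to them.

The random variables $g_j(R)$, $g_j(R+e)$, $f(e\mid R)$, and $w^R(T)$ take values in $[0,2V]$. By Hoeffding's inequality, some $M=O((V/\xi)^2\log(nr))$ ensures that, with probability $9/10$, all their sample means are within $\xi$ of their expectations. Assume this event, and suppose for a contradiction that every recorded set has value at most $\beta$.

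All objectives used by the algorithm lie in $\Pi_f$. Hence $\phi(S)\leq\beta$ for every set $S$ in step~2, and $u^j(T)\leq\beta$ for every $j$. Put $\alpha_{j,e}=\sigma_j\hat\Delta_{j,e}$. This is the positive part of the sample mean of $g_j(R)-g_j(R+e)$, so $|\alpha_{j,e}-\Delta_{j,e}|\leq2\xi$. By~\eqref{eq:slack} and Lemma~\ref{lem:greedy},
\begin{equation}\label{eq:response}
\sum_{j=0}^r\alpha_{j,e}\geq\frac1M\sum_{i=1}^M\big(w^{R_i+e}(T)-w^{R_i}(T)\big)\geq d_e-\xi\qquad(e\in T)\enspace.
\end{equation}

Define $v_e=\E[f(e\mid R\cup T_{<e})]$ for $e\in T$, and $v_e=0$ otherwise. Then $0\leq v\leq w^T$, so $v\in\Pi_f$. Moreover, $v_e\leq d_e$ and $v(T)=\E[f(R\cup T)-f(R)]\geq V/2$. We bound
\[
\Sigma=\sum_{j=0}^r\sum_{e\in T}\alpha_{j,e}\sqrt{z_ev_e}
\]
from both sides.

Let $T'=\{e\in T\mid z_e<1/2\}$. Since $\E[w^R_e]=z_e\E[f(e\mid R_{<e})]\geq z_ed_e$, we have
\[
v(T\setminus T')\leq2\E[w^R(T)]\leq2(\beta+\xi)\leq V/4\enspace.
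\]
Thus $v(T')\geq V/4$. Each $e\in T'$ has $z_ed_e\geq c$, and hence $d_e\geq2\xi$. By~\eqref{eq:response},
\[
\Sigma\geq\frac12\sum_{e\in T'}\sqrt{z_ed_e}\sqrt{d_ev_e}\geq\frac{\sqrt c}{2}\,v(T')\geq\frac1{32}\cdot\frac{V^{3/2}}{\sqrt{nK}}\enspace.
\]

For the other direction, multiply the inequality of Lemma~\ref{lem:fair} for $u^j$ by $\sigma_j$, and sum over $j$. Together with the triangle inequality and Lemma~\ref{lem:entropy}, this gives
\begin{align*}
\Sigma\leq\sqrt\beta\sum_{j=0}^r\Big(\sum_ez_e\alpha_{j,e}^2\Big)^{1/2}
&\leq\sqrt\beta\,\big(\beta\sqrt{2L}+2\xi\sqrt n\,(r+1)\big)\\
&\leq3\beta^{3/2}\sqrt L=\frac3{125}\cdot\frac{V^{3/2}}{\sqrt{nK}}\enspace.
\end{align*}
Since $3/125<1/32$, this is a contradiction.
\end{proof}

\section{Hardness of approximation}\label{sec:eth}

We reduce from 3-SAT with the promise that there is at most one satisfying assignment. Calabro, Impagliazzo, Kabanets, and Paturi~\cite{CIKP} proved that if this problem has randomized algorithms with running time $O(2^{\varepsilon N})$ for every $\varepsilon>0$, then so does 3-SAT.

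As in~\cite{BZ}, the ground set is divided into parts. The feasible sets are those that meet few parts, together with the subsets of at most one hidden transversal. Here the transversal encodes the satisfying assignment, and it is hidden in a linear program. We split the variables into blocks and compare them through short fingerprints, an idea familiar from parameterized inapproximability (see, e.g.,~\cite{KLM}).

\subsection{A family of hard instances}

Fix an integer $k\geq3$. Let $\varphi$ be a 3-CNF formula on $N$ variables with at most one satisfying assignment, where $N$ is large in terms of $k$. Put $h=2^{\lceil N/k^2\rceil}$ and $D=8k$. Let $\tau\geq3$ be the least integer with $(\tau/\mathrm e)^\tau\geq h^{3k+1}$, so $\tau=O(k\log h/\log\log h)$.

Let $\K$ be the field with $h^3$ elements, and let $\K_{<d}$ denote the univariate polynomials over $\K$ of degree less than $d$. Fix sets $I_0\subseteq I\subseteq\K$ with $|I_0|=k$ and $|I|=h$. After adding dummy variables that are fixed by unit clauses, we split the variables into $k$ blocks of size $k\log_2h$, indexed by $I_0$. An assignment is then an element of $\Omega^{I_0}$, where $\Omega=\{0,1\}^{k\log_2h}$ has $h^k$ elements.

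We use two random codes. Choose a polynomial $H_\omega\in\K_{<D}$ for each $\omega\in\Omega$, and a map $G_\rho\colon[h]\to[h]$ for each $\rho\in\K_{<k}$, all independently and uniformly.

\begin{lem}\label{lem:codes}
With probability $1-O(1/h)$, both of the following hold.
\begin{enumerate}
\item[\textup{(i)}] For all $X\subseteq\Omega$ and $a\in\K^I$,
\[
\sum_{s\in I}\big(|\{\omega\in X\mid H_\omega(s)=a_s\}|-1\big)^+\leq4D|X|\enspace.
\]
\item[\textup{(ii)}] For all $X\subseteq\K_{<k}$ and $a\in[h]^h$,
\[
\sum_{\rho\in X}|\{\ell\in[h]\mid G_\rho(\ell)=a_\ell\}|\leq\tau(h+|X|)\enspace.
\]
\end{enumerate}
\end{lem}

We assume these properties and prove the lemma at the end of the section. Since $h>8D$, property~(i) implies that the polynomials $H_\omega$ are distinct.

The relaxation describes an array indexed by $I\times I$ whose rows and columns are polynomials. A \emph{test} is either a singleton $J\subseteq I$ or a triple $J\subseteq I_0$. Its \emph{labels} are certain tuples $p=(p_j)_{j\in J}$ of polynomials. For a singleton, every polynomial in $\K_{<D}$ is a label. For a triple, the labels are the tuples $(H_{\omega_j})_{j\in J}$ such that $(\omega_j)_{j\in J}$ satisfies every clause whose variables lie in the blocks of $J$.

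A point of the polytope $Q$ consists of a probability distribution $\nu_s$ on $\K_{<k}$ for each $s\in I$, and a distribution $\mu_J$ on the labels of each test $J$, such that
\begin{equation}\label{eq:consistent}
\Pr_{\rho\sim\nu_s}[\rho(j)=a_j\ \forall j\in J]=\Pr_{p\sim\mu_J}[p_j(s)=a_j\ \forall j\in J]
\end{equation}
for all $s\in I$, all tests $J$, and all $a\in\K^J$. Thus $Q$ is given by $h^{O(k)}$ equations in $h^{O(k)}$ non-negative variables.

Suppose that $\omega^*\in\Omega^{I_0}$ satisfies $\varphi$. Interpolation gives a unique polynomial $g(s,j)$, of degree less than $D$ in $s$ and less than $k$ in $j$, with $g(\cdot,j)=H_{\omega^*_j}$ for $j\in I_0$. Point masses on the rows $g(s,\cdot)$ and on the labels $(g(\cdot,j))_{j\in J}$ form a point $y^*\in Q$. If $\varphi$ is unsatisfiable, then $g$ and $y^*$ are undefined, and the next lemma applies to all vertices.

\begin{lem}\label{lem:vertex}
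Every vertex of $Q$ other than $y^*$ satisfies $\sum_{s\in I}\max_\rho\nu_s(\rho)\leq49k^4$.
\end{lem}

The ground set is $E=I\times[h]\times[h]$, so $n=h^3$. It is divided into the $h^2$ \emph{parts} $\{s\}\times\{\ell\}\times[h]$, and $f(F)$ is the number of parts that $F$ meets. Put
\[
\beta=50k^4\tau h,\qquad\cS=\{F\subseteq E\mid f(F)\leq\beta\}\enspace.
\]
If $\varphi$ is unsatisfiable, let $\cF=\cS$. Otherwise, let $\cF=\cS\cup2^T$, where
\[
T=\{(s,\ell,G_{g(s,\cdot)}(\ell))\mid s\in I,\ \ell\in[h]\}\enspace.
\]

\subsection{Proof of Theorem~\ref{thm:eth}}

We first derive the theorem from the two lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:eth}]
The polytope $P_\cS$ has the extended formulation
\[
0\leq x_{s,\ell,a}\leq\theta_{s,\ell}\leq1,\qquad\sum_{s,\ell}\theta_{s,\ell}\leq\beta\enspace,
\]
because every such $\theta$ is a convex combination of $0/1$ vectors with at most $\beta$ ones. Define $\pi(y)_{s,\ell,a}=\Pr_{\rho\sim\nu_s}[G_\rho(\ell)=a]$ for $y\in Q$. Then $\pi(y^*)=\chi^T$.

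Let $y$ be any other vertex. Fix $s$, and choose $a_\ell$ to maximize $\pi(y)_{s,\ell,a_\ell}$. Apply Lemma~\ref{lem:codes}(ii) to $X=\{\rho\mid\nu_s(\rho)>\eta\}$, and integrate over $0\leq\eta\leq\max_\rho\nu_s(\rho)$. This gives
\[
\sum_\ell\max_a\pi(y)_{s,\ell,a}\leq\tau\big(h\max_\rho\nu_s(\rho)+1\big)\enspace.
\]
By Lemma~\ref{lem:vertex}, the sum over $s$ is at most $\tau h(49k^4+1)\leq\beta$. Hence $\pi(y)\in P_\cS$. By Lemma~\ref{lem:absorb}, we can compute an extended formulation of $P_\cF$ in time $h^{O(k)}$.

The optimum is $h^2$ if $\varphi$ is satisfiable, and at most $\beta$ otherwise. Moreover,
\[
\frac\beta{h^2}=O\Big(\frac{k^5}{n^{1/3}}\cdot\frac{\log n}{\log\log n}\Big)\enspace.
\]
Consider an algorithm with the ratio stated in the theorem. If $\varphi$ is satisfiable and $N$ is large, its output has expected value at least $2\beta$. The value then exceeds $\beta$ with probability at least $\beta/h^2\geq1/h$. Thus $O(h)$ runs decide satisfiability with bounded error. Each run is stopped at its polynomial time bound, in case the random codes fail.

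The total time is $h^{O(k)}=2^{O(N/k)}$, where the implied constant depends on the algorithm but not on $k$. For a sufficiently large constant $k$, this contradicts rETH by~\cite{CIKP}. The formulations used have size $n^{O(k)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:vertex}]
We first bound, at any point of $Q$, the mass of rows other than $g(s,\cdot)$. Define a measure on $\Omega$ by
\[
\mu(\omega)=\sum_{\text{triples }J}\ \sum_{j\in J}\ \Pr_{p\sim\mu_J}[p_j=H_\omega]\enspace.
\]
Its total mass is $3\binom k3\leq k^3/2$. Order $\Omega$ by non-increasing mass. Call the first element of $\Omega_{s,a}=\{\omega\mid H_\omega(s)=a\}$, if there is one, its \emph{leader}. Let $\varepsilon_s$ be the maximum over $a\in\K$ of the total mass of the non-leaders in $\Omega_{s,a}$, and let $a_s$ attain it.

For $\eta\geq0$, the set $X=\{\omega\mid\mu(\omega)>\eta\}$ is an initial segment of the order. It therefore contains exactly $(|X\cap\Omega_{s,a_s}|-1)^+$ non-leaders of $\Omega_{s,a_s}$. Integrating Lemma~\ref{lem:codes}(i) over $\eta$ gives
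\begin{equation}\label{eq:eps}
\sum_s\varepsilon_s\leq4D\mu(\Omega)\leq16k^4\enspace.
\end{equation}

Suppose that $\nu_s(\rho)>3\varepsilon_s$, and let $J$ be a triple. By~\eqref{eq:consistent}, the labels $(H_{\omega_j})_{j\in J}$ with $\omega_j\in\Omega_{s,\rho(j)}$ for all $j\in J$ have $\mu_J$-mass greater than $3\varepsilon_s$. Those in which some $\omega_j$ is not the leader have mass at most $3\varepsilon_s$. So the three leaders exist and form a label of $J$.

This holds for every triple. Hence the leaders of $\Omega_{s,\rho(j)}$, $j\in I_0$, satisfy $\varphi$, and by uniqueness they form $\omega^*$. Thus $\rho$ and $g(s,\cdot)$ agree on $I_0$, and so they are equal. We have shown that
\begin{equation}\label{eq:wrong}
\nu_s(\rho)\leq3\varepsilon_s\quad\text{unless $\varphi$ is satisfiable and }\rho=g(s,\cdot)\enspace.
\end{equation}

Now let $\varphi$ be satisfiable, and put $\gamma=\frac1h\sum_s\nu_s(g(s,\cdot))$. A label of a test $J$ other than $(g(\cdot,j))_{j\in J}$ agrees with this tuple at fewer than $D$ points $s$. Averaging~\eqref{eq:consistent} over $s$, with $a_j=g(s,j)$, gives
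\[
\mu_J\big((g(\cdot,j))_{j\in J}\big)\geq\gamma-D/h\qquad\text{for every test }J\enspace.
\]
Likewise, a row other than $g(s,\cdot)$ agrees with it at fewer than $k$ points. Averaging~\eqref{eq:consistent} over the singleton tests gives
\[
\nu_s(g(s,\cdot))\geq\gamma-(D+k)/h\qquad\text{for every }s\in I\enspace.
\]
If $\gamma>(D+k)/h$, then the support of our point contains that of $y^*$. By Lemma~\ref{lem:support}, a vertex other than $y^*$ thus has $h\gamma\leq9k$. Together with~\eqref{eq:eps} and~\eqref{eq:wrong}, this bounds the sum in the lemma by $48k^4+9k\leq49k^4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:codes}]
Suppose that $(X,a)$ violates (i), with $X$ inclusion-wise minimal. Say that $\omega\neq\omega'$ are \emph{partners at $s$} if $H_\omega(s)=H_{\omega'}(s)=a_s$. By minimality, every $\omega\in X$ has a partner in $X$ at more than $4D$ positions.

Let $X_1$ be a uniformly random subset of $X$. Let $X_2$ consist of those $\omega\in X\setminus X_1$ that have a partner in $X_1$ at $D$ or more positions. For a given $\omega$, fix $4D$ positions at which it has a partner in $X$. The number of them with a partner in $X_1$ has mean at least $2D$, so it is at least $D$ with probability at least $1/3$. This event is independent of whether $\omega\in X_1$. Hence some outcome has $|X_2|\geq|X|/6$.

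A violation therefore yields the following configuration for some $m\geq1$. There are disjoint sets $X_1,X_2$ with $|X_2|=m$ and $1\leq|X_1|\leq6m$, a map $\psi\colon I\to X_1$, and, for each $\omega\in X_2$, a set of $D$ positions $s$ with $H_\omega(s)=H_{\psi(s)}(s)$.

There are at most $h^{7km}$ choices of the two sets and $h^{Dm}$ choices of the positions. The number of choices of $\psi$ on these positions is at most $(6m)^{\min\{h,Dm\}}\leq h^{Dm}$. For $6m>h$, this bound follows from $(6m)^h\leq h^{6m}$. Any $D$ values of $H_\omega$ are independent and uniform, so the $Dm$ equations hold with probability $h^{-3Dm}$. Thus (i) fails with probability at most $\sum_{m\geq1}h^{(7k-D)m}=O(1/h)$.

For (ii), fix $a$ and a set $X$ of size $m\geq1$. The left-hand side is binomial with parameters $hm$ and $1/h$. It reaches $i=\tau(h+m)$ with probability at most
\[
\binom{hm}{i}h^{-i}\leq(\mathrm e/\tau)^i\leq h^{-(3k+1)(h+m)}\enspace.
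\]
There are at most $h^{3km+h}$ such pairs $(X,a)$. Summing over $m$ gives $O(1/h)$.
\end{proof}

\section{Hardness for formulations of fixed polynomial size}\label{sec:fixed}

For an unconditional bound, we need a polytope with very many codewords among its vertices, so the uniqueness argument above is not available. We decode instead by conditioning on the value at one point, as is done in low-degree testing (see, e.g.,~\cite{AS}).

\subsection{An explicit family}

Let $t$ and $\Gamma$ be as in Theorem~\ref{thm:query}. In this section, $\K$ is the field with $q=\Gamma^8$ elements. Put $U=\K^t$, $m=|U|$, $E=U\times\K$, and $\kappa=t^2/q$. Let $\cC$ be the set of polynomials in $t$ variables that have degree less than $t$ in each variable, so $|\cC|=q^{t^t}$. For $g\in\cC$, let $T_g=\{(u,g(u))\mid u\in U\}$. By the Schwartz--Zippel lemma, two such sets share at most $\kappa m$ elements.

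We use three kinds of \emph{views}:
\begin{itemize}
\item points $u\in U$, with labels in $\K$;
\item pairs $(u,v)\in U^2$, with labels in $\K^2$;
\item pairs $(\ell,\ell')$ of lines parallel to the same coordinate axis, whose labels are the pairs $(p,p')$ of polynomial functions of degree less than $t$ on $\ell$ and $\ell'$.
\end{itemize}
A point $y$ of the polytope $Q$ assigns to each view $w$ a distribution $y_w$ on its labels, subject to three conditions. The marginals of $y_{(u,v)}$ are $y_u$ and $y_v$. The distribution $y_{(u,u)}$ is supported on the diagonal. For $u\in\ell$, $v\in\ell'$, and $(p,p')\sim y_{(\ell,\ell')}$, the pair $(p(u),p'(v))$ has distribution $y_{(u,v)}$.

This is a system of $O(n^4)$ equations in $O(n^4)$ non-negative variables. Each $g\in\cC$ defines an integral point $y^g\in Q$ by restriction. For $y,y'\in Q$, let $\langle y,y'\rangle_w$ be the probability that independent labels drawn from $y_w$ and $y'_w$ coincide. Below, $\E_u$ is the average over $u\in U$.

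\begin{lem}\label{lem:walk}
For all $y,y'\in Q$ and every view $w$, we have $\langle y,y'\rangle_w\geq\E_u\langle y,y'\rangle_u-\kappa$.
\end{lem}
\begin{proof}
We have $\langle y,y'\rangle_u=\langle y,y'\rangle_{(u,u)}$. Let $\ell,\ell'$ be parallel to the $i$-th axis, and let $u_s\in\ell$ and $v_s\in\ell'$ be the points with $i$-th coordinate $s$. Equal labels of $(\ell,\ell')$ have equal restrictions. Different labels have the same restriction to $(u_s,v_s)$ for at most $t-1$ values of $s$. Hence, for any $u\in\ell$ and $v\in\ell'$,
\[
\langle y,y'\rangle_{(u,v)}\geq\langle y,y'\rangle_{(\ell,\ell')}\geq\frac1q\sum_{s\in\K}\langle y,y'\rangle_{(u_s,v_s)}-\frac{t-1}q\enspace.
\]
Applying this for $i=1,\dots,t$ leads from any pair of points to $(u,u)$ with $u$ uniform. A pair of lines needs one more step. The total loss is at most $(t+1)(t-1)/q\leq\kappa$.
\end{proof}

\begin{lem}\label{lem:dichotomy}
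Every vertex $y$ of $Q$ either equals $y^g$ for some $g\in\cC$, or satisfies $\E_u\max_ay_u(a)\leq3\sqrt\kappa$.
\end{lem}
\begin{proof}
Put $M_u=\max_ay_u(a)$, $c_w=\langle y,y\rangle_w$, and $c^*=\min_wc_w$. Suppose that $\E_uM_u>3\sqrt\kappa$. Then $\E_uM_u^2>9\kappa$, while $\E_u(c_u-c^*)\leq\kappa$ by Lemma~\ref{lem:walk}. Hence some point $o$ satisfies
\begin{equation}\label{eq:anchor}
M_o^2>2(c_o-c^*)+7\kappa\enspace.
\end{equation}
Choose $a$ with $y_o(a)=M_o$.

Let $\ell'$ be any axis-parallel line, and let $\ell$ be the parallel line through $o$. Condition $y_{(\ell,\ell')}$ on $p(o)=a$, and let $c'$ be the probability that two independent labels from this conditional distribution coincide. The difference $c_o-c_{(\ell,\ell')}$ is the probability that two independent labels from $y_{(\ell,\ell')}$ differ but have the same value $p(o)$. It is therefore at least $M_o^2(1-c')$. By~\eqref{eq:anchor}, $c'>1/2$, so one label $(p,p')$ has conditional probability greater than $1/2$.

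For each $v\in\ell'$, the value $p'(v)$ is then the unique $a'$ with $y_{(o,v)}(a,a')>M_o/2$. This value does not depend on $\ell'$; call it $g(v)$. The function $g$ has degree less than $t$ on every axis-parallel line. Interpolating on a grid of side $t$ and extending one coordinate at a time shows that $g\in\cC$.

Finally, $\langle y,y^g\rangle_v>M_o/2>\sqrt\kappa\geq\kappa$ for all $v\in U$. By Lemma~\ref{lem:walk}, $\langle y,y^g\rangle_w>0$ for every view $w$. Lemma~\ref{lem:support} gives $y=y^g$.
\end{proof}

Partition $U$ into $\Gamma^2$ classes $U_i$ of equal size, and put $B_i=U_i\times\K$. Define
\[
\cS=\{F\subseteq E\mid|F\setminus B_i|\leq m/\Gamma\text{ for some }i\},\qquad\cF=\cS\cup\bigcup_{g\in\cC}2^{T_g}\enspace.
\]
The polytope $P_\cS$ is the convex hull of the $\Gamma^2$ integral polytopes $\{x\in[0,1]^E\mid x(E\setminus B_i)\leq m/\Gamma\}$. It thus has an extended formulation of size $O(n^2)$.

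Let $\pi(y)_{u,a}=y_u(a)$, so $\pi(y^g)=\chi^{T_g}$. Let $y$ be any other vertex, and put $x=\pi(y)$. Since $3\sqrt\kappa\leq\Gamma^{-3}$, at most $m/\Gamma$ points $u$ have $\max_ay_u(a)>\Gamma^{-2}$. Let $x'$ agree with $x$ on the coordinates of these points and be zero elsewhere. Then $x'(E)\leq m/\Gamma$, and
\[
x\leq\Gamma^{-2}\sum_i\max\{\chi^{B_i},x'\}\in P_\cS\enspace,
\]
where the maximum is taken coordinate-wise. Hence $x\in P_\cS$. By Lemma~\ref{lem:absorb}, $P_\cF$ has an explicit extended formulation of size $O(n^4)$.

\subsection{Proofs of Theorems~\ref{thm:query} and~\ref{thm:np}}

To hide a codeword in the value oracle, we use the matroid construction of Balcan and Harvey~\cite{BH}. We verify the properties that we need.

\begin{proof}[Proof of Theorem~\ref{thm:query}]
Let $\mathcal A$ consist of all sets $B_i$ and $T_g$. Any two of them share at most $m/\Gamma^2$ elements. For $\mathcal J\subseteq\mathcal A$ and $S\subseteq E$, put
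\[
\Phi(\mathcal J,S)=\Big|S\cup\bigcup_{X\in\mathcal J}X\Big|-\sum_{X\in\mathcal J}\Big(|X|-\frac{2m}\Gamma\Big)\enspace.
\]
This is a coverage function plus a modular function, so it is jointly submodular in $(\mathcal J,S)$. It is monotone in $S$. For $|\mathcal J|\leq2\Gamma$, we have
\begin{equation}\label{eq:Phi}
\Phi(\mathcal J,S)\geq\frac{2m}\Gamma|\mathcal J|-\binom{|\mathcal J|}2\frac m{\Gamma^2}\geq\frac m\Gamma|\mathcal J|\enspace.
\end{equation}
Let $f_*(S)$ be the minimum of $m$ and all values $\Phi(\mathcal J,S)$ with $|\mathcal J|\leq\Gamma$. For $g\in\cC$, define $f_g$ in the same way, but allow only families with $T_g\notin\mathcal J$.

Each of these functions $f$ is non-negative and monotone. To check submodularity, take two sets $S,S'$. If one of them has value $m$, the submodular inequality follows from monotonicity. Otherwise, choose minimizers $\mathcal J,\mathcal J'$. Then
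\[
f(S)+f(S')\geq\Phi(\mathcal J\cup\mathcal J',S\cup S')+\Phi(\mathcal J\cap\mathcal J',S\cap S')\geq f(S\cup S')+f(S\cap S')\enspace.
\]
Here, if $|\mathcal J\cup\mathcal J'|>\Gamma$, the first term in the middle is at least $m$ by~\eqref{eq:Phi}.

We have $f_g(T_g)=m$. Indeed, every $\mathcal J$ allowed for $f_g$ satisfies
\[
\Phi(\mathcal J,T_g)\geq\Phi(\mathcal J,\emptyset)+m-|\mathcal J|m/\Gamma^2\geq m\enspace.
\]
Taking $|\mathcal J|=1$ shows that $f_*(F)\leq3m/\Gamma$ for every $F\in\cF$. Finally, for each set $S$, we have $f_g(S)=f_*(S)$ unless $T_g$ belongs to a fixed minimizer for $f_*(S)$. This excludes at most $\Gamma$ polynomials $g$.

Consider a deterministic algorithm with at most $|\cC|/q$ queries, and count its output as one further query. Run it on $f_*$. For all but a fraction $2\Gamma/q\leq1/\Gamma$ of the polynomials $g$, its run on $f_g$ is identical, and its output has value at most $3m/\Gamma$. For uniformly random $g$, its expected value is thus at most $4m/\Gamma$, while the optimum is $m$. Averaging over the random bits extends the bound to randomized algorithms.
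\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
We reduce from 3-colorability of a graph on $N$ vertices. Let $t\geq2$ be the least integer with $t^t\geq N$, and place the vertices on a grid of side $t$ in $U$. Fix three elements of $\K$ as colors. Every coloring extends to a polynomial in $\cC$.

For each edge $uv$, require $y_{(u,v)}(a,a')=0$ unless $a$ and $a'$ are different colors. This defines a face of $Q$. Its vertices are vertices of $Q$, and it contains some $y^g$ if and only if the graph is 3-colorable. Apply Lemma~\ref{lem:absorb} to this face and $\cS$. We obtain a down-closed family with an extended formulation of size $O(n^4)$.

Let $f(F)$ be the number of sets $\{u\}\times\K$ that $F$ meets. The optimum is $m$ if the graph is 3-colorable. Otherwise, it is at most $m/\Gamma^2+m/\Gamma\leq2m/\Gamma$.

For a constant $C'\geq2$ and $\Gamma=\Theta(t^{C'})$, we have $n=N^{O(C')}$, and $\Gamma/2>(\log n)^{C'/2}$ for large $N$. This proves the first claim. For $\log_2\Gamma=\lceil(\log N)^{C'}\rceil$, we have $\log n=O((\log N)^{C'+1})$. Taking $C'$ large in terms of $\varepsilon$ proves the second.
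\end{proof}

\section{Conclusion}

For polynomial-time monotone submodular maximization, a linear optimization oracle leads to the exponent $1/2$. An exact linear program leads to the exponent $1/3$, which is optimal under rETH. The improvement comes from the dual solutions.

Two questions remain open. First, the degree of the size bound in Theorem~\ref{thm:eth} depends on the algorithm, and we do not know whether quasi-polynomial time allows an exponent below $1/3$. Second, our lower bounds use auxiliary variables. If $P_\cF$ itself has polynomially many facets and these are given, then Theorem~\ref{thm:alg} applies, but a much better ratio may be possible.

\end{document}
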